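# Counting Reversals of a Distribution Shift Diagnosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DISDE method of Cai, Namkoong and Yadlowsky splits a change in model performance into covariate shift and $Y\mid X$ shift by comparing two populations on a shared distribution. The split depends on which features are conditioned on. We ask how far it can travel in total as features are added. If the loss lies in $[0,1]$ and the final features leave overlap $e^{-\Lambda}$, we show that the largest possible distance is $\frac14(\Lambda-\log\Lambda)^2+O(\Lambda)$, with no restriction on the number of features. The usual omitted variable argument gives only $e^{\Lambda/2}$. We then optimize over all shared distributions. Allowing $K$ times the minimal weighting variance reduces the distance to order $\Lambda+\Lambda^2/\log(2K)$ and no further. We identify the sharp constant when $1\ll\log K\ll\Lambda$.

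## 1 Introduction

When a deployed model loses accuracy, the right repair depends on the cause. A change in the covariates may call for reweighting, while a change in the law of the outcome given the covariates may call for new labels. Cai, Namkoong and Yadlowsky [3] separate these causes with their DIstribution Shift DEcomposition (DISDE). It compares training and target risks on a *shared distribution*, which concentrates on covariate values common in both populations.

The diagnosis is relative to a choice of features. In the census study of [3], omitting education creates a large $Y\mid X$ term. In their satellite study, the covariates are replaced by one layer of a neural network, and another layer could have been used. An analyst therefore faces a sequence of diagnoses, one for each level of detail.

Must this sequence settle down? Simpson's paradox suggests that it need not, since an adjusted comparison can change sign with every new covariate [7, 16]. However, the features that move the diagnosis also help to distinguish the two populations, and so they use up overlap. We determine how much movement a given loss of overlap can pay for.

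Our contributions are the following.

- We find the largest total movement of each DISDE term, to two asymptotic orders as the overlap vanishes (Theorem 1). For the $Y\mid X$ term we find it exactly when the overlap is at least $1/2$ (Proposition 1).
- We deduce that the largest overlap compatible with $m$ reversals of a fixed size is $e^{-\Theta(\sqrt m)}$ for sizes below $1/2$, and $e^{-\Theta(m)}$ for sizes between $1/2$ and $1$. We also obtain a sharp dimension-free bound on Shapley attributions.
- We show that a shared distribution cannot be optimal in order for both variance and stability, and we construct one that achieves the best trade-off (Theorem 2).

No smoothness or common support is assumed. Earlier work is discussed in Section 5, and proofs are in the appendices.

## 2 Tracking the decomposition across feature sets

Let $P$ and $Q$ be the training and target distributions. Fix a model, and let $L\in[0,1]$ be its loss. A *feature* $Z$ is any measurable function of a data point. Write $p,q$ for the densities of its laws $P_Z,Q_Z$.

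A *rule* assigns to each pair $(P_Z,Q_Z)$ that is not mutually singular a probability measure $S$, absolutely continuous with respect to both. For $\mu=P,Q$, put
$$R_\mu(Z)=\mathbb E_\mu[L\mid Z],\qquad \theta_\mu=\mathbb E_S[R_\mu(Z)],\qquad \Delta(Z)=\theta_Q-\theta_P .$$
The decomposition of [3] is
$$\mathbb E_QL-\mathbb E_PL=(\theta_P-\mathbb E_PL)+\Delta(Z)+(\mathbb E_QL-\theta_Q). \tag{1}$$
We call $\Delta$ the $Y\mid X$ term. The other two terms measure shift in the features.

### 2.1 Choosing the shared distribution

Three rules are proposed in [3]. Their densities are proportional to
$$\frac{pq}{p+q}\ \ (\text{harmonic}),\qquad \min(p,q)\ \ (\text{minimum}),\qquad (p+q)\mathbf 1\{c\le q/p\le 1/c\}\ \ (\text{truncation}).$$
The harmonic rule is their default, and we denote its output by $S^H$.

Let $M=(P+Q)/2$, and let $\pi=q/(p+q)$ be the ideal domain classifier. Define the *overlap*
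$$\rho(Z)=\int\frac{2pq}{p+q}=4\,\mathbb E_M[\pi(1-\pi)]\in[0,1].$$
This is one minus the $R^2$ of the classifier, so adding features cannot increase it.

The usual measure of noise in a reweighted comparison is
$$\mathbb E_P\Big[\Big(\frac{dS}{dP_Z}\Big)^2\Big]+\mathbb E_Q\Big[\Big(\frac{dS}{dQ_Z}\Big)^2\Big]=\frac{2}{\rho(Z)}\,\mathbb E_{S^H}\Big[\Big(\frac{dS}{dS^H}\Big)^2\Big]. \tag{2}$$
It is minimized by $S^H$ [6, 13]. We call the last expectation the *variance inflation* of $S$. A rule is *$K$-efficient* if its inflation is always at most $K$.

### 2.2 Defining the path length

A *chain* is a sequence of features $Z_0,\dots,Z_n$ in which $Z_0$ is constant and each $Z_{t-1}$ is a function of $Z_t$. Adding covariates one at a time gives a chain. So does reading the layers of a feed-forward network from output to input.

Using a subscript $t$ for quantities computed from $Z_t$, define
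$$V=\sum_{t=1}^n|\Delta_t-\Delta_{t-1}|,\qquad 
\overline V=\sum_{t=1}^n\big(|\theta_{P,t}-\theta_{P,t-1}|+|\theta_{Q,t}-\theta_{Q,t-1}|\big).$$
Thus $V$ is the *path length* of the $Y\mid X$ term, and $\overline V$ bounds the path length of each term in (1).

For a given rule, let $V^*(\rho)$ be the supremum of $V$ over all $P,Q,L$ and all chains, of any length, with $\rho(Z_n)\ge\rho$. Throughout, $\Lambda=\log(1/\rho)$.

## 3 Case study: reversals under pure covariate shift

The following example drives our main lower bounds. Fix $\varepsilon\in(0,1)$, $\eta>0$ and an integer $J\ge1$. Set
$$r=\frac{1-\varepsilon}{1+\varepsilon},\quad x_j=e^{-j\eta},\quad b_j=x_{j-1}-x_j,\quad a=\frac{1-x_J}{J(1+\varepsilon)},\quad a_k=ar^{k-1}.$$
The covariate $X$ takes a special value $*$ or a value $(j,i)$ in one of the *blocks* $j=1,\dots,J$.

| Value of $X$ | $P$-mass | $Q$-mass | Loss |
|---|---|---|---|
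| $*$ | $x_J$ | $x_J$ | fair coin in $\{0,1\}$ |
| $(j,0)$ | $a\varepsilon$ | $0$ | $0$ |
| $(j,i)$, $1\le i<\infty$ | $a(1-r)r^{i-1}$ | $0$ | $\mathbf 1\{i\text{ odd}\}$ |
| $(j,\infty)$ | $0$ | $b_j$ | fair coin in $\{0,1\}$ |

The law of $L$ given $X$ is the same in both populations, and every block has mean loss $1/2$ under both. For $k\ge1$, the *core* $C_{j,k}=\{(j,i):k\le i\le\infty\}$ has $P$-mass $a_k$ and $Q$-mass $b_j$. Since $(1-r)/(1+r)=\varepsilon$, its mean loss is $\frac12+(-1)^{k-1}\frac\varepsilon2$ under $P$ and $\frac12$ under $Q$.

Choose integers $n_j\ge0$, and build a chain of partitions by adding one binary feature at each step. First separate the blocks and $*$. Then, for $j=1,\dots,J$, split off $(j,0),\dots,(j,n_j-1)$ in order, followed by $(j,\infty)$. The final overlap is $x_J$.

Consider the stage at which $C_{j,k}$ is a cell. The only other cells charged by both populations are $*$ and the later blocks. They have total $Q$-mass $x_j$ and equal risks. Hence, under any rule,
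$$\Delta=(-1)^k\,\frac\varepsilon2\,S(C_{j,k}),\qquad V=\varepsilon\sum_{j=1}^J\sum_{k=1}^{n_j}S(C_{j,k}), \tag{3}$$
where $S$ is the shared distribution at that stage. The second identity holds because the signs alternate within a block, and $\Delta=0$ before and after each block.

The example suggests why the answer is quadratic in $\Lambda$. The harmonic mean follows the smaller of two masses, so removing training mass from a core costs almost no overlap while $a_k\gg b_j$. For fixed $\varepsilon$ and $\eta$ there are of order $\Lambda$ blocks, and a typical block allows of order $\Lambda$ such steps.

## 4 Stability properties

We begin with the bound given by the Cauchy–Schwarz argument for omitted variables [4], applied along a chain. It turns out to be exact when the overlap is large.

**Proposition 1.** *For the harmonic rule, $V^*(\rho)\le\sqrt{1/\rho-1}$, with equality for $1/2\le\rho\le1$.*

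For example, if the domain classifier has $R^2=0.2$ on the full feature set, the $Y\mid X$ term travels at most $0.5$ in total. For weak overlap this bound is exponentially too large. Our main result shows that the example of Section 3 is asymptotically the worst case.

**Theorem 1.** *For the harmonic and minimum rules, and every $\Lambda\ge1$,*
$$\tfrac14(\Lambda-\log\Lambda)^2-1\ \le\ V^*(\rho)\ \le\ \tfrac14(\Lambda-\log\Lambda)^2+22\Lambda .$$
*The upper bound also holds for $\overline V$. The lower bound holds even for binary losses, binary added features and pure covariate shift.*

In the example $\theta_Q$ is constant, so the first term of (1) travels as far as $\Delta$ does. By symmetry, the same two bounds hold for all three terms.

Say that a chain has *$m$ reversals of size $\delta$* if there are times $t_0<\dots<t_m$ at which $\Delta$ alternates in sign and has magnitude at least $\delta$.

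**Corollary 1.** *Use the harmonic rule and fix $\delta$. As $\rho\to0$, the largest number of reversals of size $\delta$ at overlap at least $\rho$ is $\Theta(\Lambda^2)$ if $0<\delta<1/2$, and $\Theta(\Lambda)$ if $1/2<\delta<1$.*

Path length also controls attributions to individual covariates.

**Corollary 2.** *Use the harmonic rule. For features $X=(X_1,\dots,X_d)$, let $\phi_1,\dots,\phi_d$ be the Shapley values of the set function $B\mapsto\Delta(X_B)$. The supremum of $\sum_j|\phi_j|$ over all $d$ and all problems with $\rho(X)\ge\rho$ equals $V^*(\rho)$.*

**Changing the shared distribution.** A finite bound is not automatic. Cai et al. advise against truncation because of its sensitivity to the threshold. It is also unstable at every fixed threshold.

**Proposition 2.** *For the truncation rule with $c\in(0,1)$, there are chains with overlap at least $c/2$ and arbitrarily many reversals of size $1$.*

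In the other direction, one may hope for a rule that is more stable than the harmonic one. Let $V_K^*(\rho)$ be the infimum of $V^*(\rho)$ over all $K$-efficient rules.

**Theorem 2.** *Up to absolute constants, for all $K\ge1$ and $\Lambda\ge1$,*
$$V_K^*(\rho)\asymp\Lambda+\frac{\Lambda^2}{\log(2K)} .$$
*If $K\to\infty$ and $\log K=o(\Lambda)$, then*
$$V_K^*(\rho)=(1+o(1))\,\frac{\Lambda^2}{4\log K}.$$
*The upper bounds also hold for $\overline V$. For $K\ge e$ they are achieved by the rule*
$$dS\propto\{\pi(1-\pi)\}^{1-\gamma}\,dM,\qquad \gamma=\frac1{1+i^2}, \tag{4}$$
*where $i$ is the least positive integer with $\rho(Z)\ge K^{-i^2}$.*

Every rule with bounded variance inflation therefore has worst-case path length of order at least $\Lambda^2$. The smallest possible order is $\Lambda$, and reaching it requires inflation of order at least a positive power of $1/\rho$. The lower bounds hold even if $S$ is chosen with knowledge of the losses and of the whole chain. Rule (4) uses only the domain classifier at the current feature.

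## 5 Discussion

The dependence of DISDE on the feature set is limited by the overlap, whatever the dimension. The limit can be lowered by changing the shared distribution, at the price in variance given by Theorem 2.

### 5.1 Related work

The decomposition, its extension to general features and the three basic rules are from [3]. Zhang et al. [17] and Feng et al. [9] use Shapley values to refine performance attributions, and Brockschmidt et al. [1] use them to attribute confounding bias. Johansson et al. [12] explain how a representation that discards information can destroy the covariate shift assumption.

Repeated Simpson reversals were constructed by Pearl [16] and by Dai and Wang [7]. Those works show that any number of reversals can occur. We determine how much overlap the reversals must consume. Small overlap is to be expected with many informative covariates [8].

The closest quantitative results concern a single enlargement of the feature set. Chernozhukov et al. [4] bound the resulting change by a product of two $L^2$ norms, and Clivio et al. [5] relate such a bound to the overlap gained by a representation. The upper bound in Proposition 1 is a direct extension of this approach. Theorem 1 replaces its polynomial dependence on $1/\rho$ by the sharp polylogarithmic one. Under the harmonic rule, $\Delta$ is the overlap-weighted contrast of [6, 13] for groups of equal size, so our results also apply to that estimand. Other powers of $\pi(1-\pi)$ have been used as weights by Matsouaka and Zhou [14].

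Our one substantial external tool is Burkholder's exponential inequality [2]. Bounding a covariation through a martingale transform is familiar from $H^1$–BMO duality [11], and we represent a supermartingale by the mass it loses, as in Föllmer [10]. Boundedness of the risks is not enough by itself: the expected variation of a bounded martingale can grow like $\sqrt n$ [15].

### 5.2 Limitations and future work

Our results are worst-case statements about population quantities, for a fixed model and a bounded loss. They do not cover estimation error or retraining as features are added. The constant $22$ is not optimized, and Proposition 1 is the better numerical bound unless the overlap is very small. We have not determined $V^*(\rho)$ exactly for $\rho<1/2$, the leading constant in Theorem 2 for fixed $K>1$, or the number of reversals at $\delta=1/2$.

## Appendix A. Proofs for the upper bounds

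Consider a rule with density proportional to $h(p,q)$. We assume that $h\ge0$ is symmetric, concave, homogeneous of degree one, and zero exactly when $pq=0$.

Let $\mathcal F_t=\sigma(Z_t)$, and let $p_t,q_t$ be the densities of $P,Q$ with respect to $M$ on $\mathcal F_t$. These are $M$-martingales with $p_t+q_t=2$. Define
$$h_t=h(p_t,q_t),\qquad D_t=\mathbb E_Mh_t,\qquad u_t=h_t/p_t,\qquad z_t=2\mathbb E_P[L\mid\mathcal F_t]-1,$$
and put $D_{n+1}=0$.

By Jensen's inequality, $h_t$ is an $M$-supermartingale, so $D_t$ is nonincreasing. For $B\in\mathcal F_t$ we have $\mathbb E_P[u_t;B]=\mathbb E_M[h_t;B]$. Hence the importance weight $u_t$ is a nonnegative $P$-supermartingale with mean $D_t$. Also, $z_t$ is a $P$-martingale in $[-1,1]$, and
$$2\theta_{P,t}-1=\mathbb E_P[u_tz_t]/D_t .$$

Set
$$g_t=\mathbb E_P[u_t(z_t-z_{t-1})],\qquad A_s^P=\sum_{t=s+1}^n|g_t|,\qquad G_t=\sum_{j=1}^t\operatorname{sgn}(g_j)(z_j-z_{j-1}).$$
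Define $A_s^Q$ by exchanging $P$ and $Q$. For $x\ge D_n$, let $s(x)=\min\{s:D_s\le x\}$.

The next two lemmas reduce path length to a barrier-crossing problem for $G$. Neither requires $Z_0$ to be constant. They are proved in Appendix C.1.

**Lemma 1.**
$$\overline V\le2\log\frac{D_0}{D_n}+\frac12\int_{D_n}^\infty\big(A^P_{s(x)}+A^Q_{s(x)}\big)\frac{dx}{x^2}.$$

**Lemma 2.** *Fix $s$ and numbers $c_s,\dots,c_n\ge0$. Let $\sigma_\lambda$ be the first $t\ge s$ with $G_t-G_s>c_t+\lambda$, or $\infty$ if there is none. Then*
$$A_s^P\le\sum_{t=s}^nc_t(D_t-D_{t+1})+\int_0^\infty\mathbb E_P[u_{\sigma_\lambda};\sigma_\lambda\le n]\,d\lambda .$$

To bound crossing probabilities we use the following result.

**Lemma 3** (Burkholder [2, Theorem 8.1]). *Let $z,G$ be real martingales for the same filtration, with $|z_t|\le1$, $G_0=0$ and $|G_t-G_{t-1}|\le|z_t-z_{t-1}|$. The probability that $\sup_t|G_t|\ge\lambda$ is at most $\lambda^{-2}$ for $1<\lambda\le2$, and at most $e^{2-\lambda}/4$ for $\lambda>2$.*

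Both bounds are at most $e^{1-\lambda}$ on their ranges. Applying the lemma from time $s$, conditionally on each event in $\mathcal F_s$, gives
$$P\Big(\max_{t\ge s}(G_t-G_s)>\lambda\ \Big|\ \mathcal F_s\Big)\le\beta(\lambda):=\min(1,e^{1-\lambda}). \tag{5}$$

### A.1 Upper bound in Theorem 1

Both rules satisfy $pq/(p+q)\le h\le\min(p,q)$. Thus $u_t\le1$, and $u_t\ge1/2$ on $\{q_t\ge p_t\}$. Also $D_0\le1$ and $D_n\ge\rho/2$, so $\log(1/D_n)\le\Lambda+1$.

**Choosing the barrier.** Fix $x\in[D_n,1]$ and let $s=s(x)$. In Lemma 2 take $c_t=3+\log(x/D_t)$. For $t\ge s$ this is nondecreasing and at least $3$, and
$$\sum_{t=s}^nc_t(D_t-D_{t+1})\le3x+\int_0^x\log(x/y)\,dy=4x. \tag{6}$$

**Bounding the crossing probability.** Let $\tau$ be the first $t>s$ with $G_t-G_s>1$. The increments of $G$ are at most $2$, so $G_\tau-G_s\le3$. On $\{\sigma_\lambda\le n\}$ we therefore have $\tau<\sigma_\lambda$ and
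$$G_{\sigma_\lambda}-G_\tau>\lambda+\log(x/D_\tau).$$
Applying (5) on each event $\{\tau=t\}$ gives
$$P(\sigma_\lambda\le n\mid\mathcal F_s)\le e^{1-\lambda}W,\qquad W:=\mathbb E_P[D_\tau/x;\,\tau\le n\mid\mathcal F_s]\le1. \tag{7}$$

Let $v_j=\mathbb E_P(z_j-z_{j-1})^2$, so that $\sum_jv_j\le1$. Kolmogorov's inequality gives $P(\tau\le t)\le\sum_{s<j\le t}v_j$. Hence
$$\mathbb E_P[D_\tau;\tau\le n]=\sum_{t=s+1}^n(D_t-D_{t+1})P(\tau\le t)\le\sum_{j=s+1}^nv_jD_j .$$
It follows that
$$\mathbb E_PW\le w^P(x):=\frac1x\sum_{j:\,D_j\le x}v_jD_j,\qquad \int_0^\infty w^P(x)\frac{dx}x=\sum_jv_j\le1. \tag{8}$$

**Combining the two populations.** By optional stopping, (7) and $u_t\le1$,
$$\int_0^\infty\mathbb E_P[u_{\sigma_\lambda};\sigma_\lambda\le n\mid\mathcal F_s]\,d\lambda
\le\int_0^\infty\min(u_s,e^{1-\lambda}W)\,d\lambda
\le u_s\Big(2+\log_+\frac W{u_s}\Big).$$
The right side is read as zero if $u_s=0$. On $\{q_s\ge p_s\}$ the logarithm is at most $\log2<1$. On the complement we use
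$$\log_+\frac W{u_s}\le\log_+\frac1{\Lambda x}+\frac{\Lambda xW}{u_s}.$$
Lemma 2, (6), (8) and $D_s\le x$ now give
$$A_s^P\le7x+\mathbb E_M[h_s;q_s<p_s]\log_+\frac1{\Lambda x}+\Lambda x\,w^P(x).$$
The corresponding bound for $Q$ involves the disjoint event $\{p_s<q_s\}$. Adding the two,
$$A_s^P+A_s^Q\le x\Big\{14+\log_+\frac1{\Lambda x}+\Lambda\big(w^P(x)+w^Q(x)\big)\Big\}.$$

For $x>1$ we have $s(x)=0$, and Lemma 2 with $c_t=0$ gives $A_0^P,A_0^Q\le\int_0^\infty\beta=2$. Substituting into Lemma 1 and using (8),
$$\overline V\le9(\Lambda+1)+\tfrac14(\Lambda+1-\log\Lambda)^2+\Lambda+2\le\tfrac14(\Lambda-\log\Lambda)^2+22\Lambda .\qquad\square$$

### A.2 Upper bounds in Theorem 2

For $K<e$, use the harmonic rule and Theorem 1. Assume from now on that $\kappa:=\log K\ge1$.

**A fixed exponent.** For $0<\gamma\le1/2$, take
$$h(p,q)=(\sqrt{pq})^{2\gamma}\Big(\frac{pq}{p+q}\Big)^{1-2\gamma}.$$
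This gives the density in (4). It is concave, being a weighted geometric mean of nonnegative concave functions.

The likelihood ratio $\chi_t=q_t/p_t$ is a $P$-supermartingale, and
$$u_t=\chi_t^\gamma\Big(\frac{\chi_t}{1+\chi_t}\Big)^{1-2\gamma}.$$
The two exponents sum to $1-\gamma$. Thus $u_t^{1/(1-\gamma)}$ is a concave nondecreasing function of $\chi_t$, and is also a supermartingale.

Take $c_t=0$ in Lemma 2. Hölder's inequality, optional stopping and (5) give
$$\mathbb E_P[u_{\sigma_\lambda};\sigma_\lambda\le n\mid\mathcal F_s]\le u_s\,\beta(\lambda)^\gamma .$$
Since $u_t\le\chi_t^\gamma$, the same argument bounds this expectation by $\chi_s^\gamma\beta(\lambda)^{1-\gamma}$. On $\{q_s\ge p_s\}$ that is at most $2u_s\beta(\lambda)^{1/2}$. Integrating over $\lambda$,
$$A_s^P\le(1+1/\gamma)\,\mathbb E_M[h_s;q_s<p_s]+6\,\mathbb E_M[h_s;q_s\ge p_s].$$
Hence $A_s^P+A_s^Q\le(10+1/\gamma)D_s$. As $D_{s(x)}\le\min(x,D_0)$, Lemma 1 yields
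$$\overline V\le\Big(7+\frac1{2\gamma}\Big)\Big(1+\log\frac{D_0}{D_n}\Big). \tag{9}$$
This applies to any consecutive segment of a chain.

**Verifying efficiency.** For a feature $Z$, let $\omega=4\pi(1-\pi)\le1$ and $m=\mathbb E_M\omega^{1-\gamma}$. Then $D=2^{2\gamma-1}m$, and
$$\rho(Z)\le m\le\rho(Z)^{1-\gamma}. \tag{10}$$
By Jensen's inequality, the variance inflation satisfies
$$\frac{\rho(Z)\,\mathbb E_M[\omega^{1-2\gamma};\omega>0]}{m^2}\le\rho(Z)\,m^{-1/(1-\gamma)}\le\rho(Z)^{-\gamma/(1-\gamma)}.$$
For rule (4) the last expression is $\rho(Z)^{-1/i^2}\le K$.

**Summing over exponents.** Along a chain, the index $i$ in (4) is nondecreasing and at most $I=\lceil\sqrt{\Lambda/\kappa}\rceil$. On the segment with index $i$, (10) bounds the logarithm in (9) by
$$i^2\kappa-(1-\gamma)(i-1)^2\kappa\le2i\kappa .$$
A step between segments adds at most $2$ to $\overline V$. For $\kappa\le\Lambda$ we obtain
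$$\overline V\le\sum_{i=1}^I\big\{(8+i^2/2)(1+2i\kappa)+2\big\}=\frac{\kappa I^4}4+O(\kappa I^3)=\frac{\Lambda^2}{4\kappa}\Big(1+O\big(\sqrt{\kappa/\Lambda}\big)\Big).$$
For $\kappa>\Lambda$ there is one segment, with $\gamma=1/2$, and (9) and (10) give $\overline V\le8(1+\Lambda)$. $\square$

## Appendix B. Proofs for the lower bounds

We use the example of Section 3. Note that $\varepsilon/\log(1/r)\to1/2$ as $\varepsilon\to0$.

### B.1 Lower bound in Theorem 1

Take $\eta=\Lambda/J$, so that the final overlap is $\rho$. Under either rule, the unnormalized shared mass of $C_{j,k}$ is at least $a_kb_j/(a_k+b_j)$. The total unnormalized mass is at most $b_j+x_j=x_{j-1}$. Thus
$$S(C_{j,k})\ge(1-e^{-\eta})\frac{a_k}{a_k+b_j}.$$
Moreover,
$$\sum_{k\ge1}\frac{a_k}{a_k+b_j}\ge\int_0^\infty\frac{ar^y}{ar^y+b_j}\,dy=\frac{\log(1+a/b_j)}{\log(1/r)}.$$
In (3), let every $n_j\to\infty$ and then let $\varepsilon\to0$. Since $Jb_j\le\Lambda e^{-(j-1)\eta}$,
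$$V^*(\rho)\ge\frac{1-e^{-\eta}}2\sum_{j=1}^J\log\Big(1+\frac{(1-\rho)e^{(j-1)\eta}}\Lambda\Big).$$
Put $y_0=\log(\Lambda/(1-\rho))$, which lies in $[0,\Lambda]$. Letting $J\to\infty$,
$$V^*(\rho)\ge\frac12\int_0^\Lambda\log(1+e^{y-y_0})\,dy\ge\frac14(\Lambda-y_0)^2 .$$
For $\Lambda\ge1$ we have $0\le y_0-\log\Lambda\le2\rho$ and $\Lambda\rho\le1$, which gives the claim. $\square$

### B.2 Lower bounds in Theorem 2

**The linear term.** Use a single block and no point $*$, with $a=1/(1+\varepsilon)$ and $b_1=1$. For small $\varepsilon$, stop the chain at the last core with $a_k\ge\rho$. The overlap is then $2a_k/(1+a_k)\ge\rho$.

At each stage the core is the only cell charged by both populations, so every rule puts all its mass there. Thus $V\ge(k-1)\varepsilon$, where $k\ge\log(a/\rho)/\log(1/r)$. Letting $\varepsilon\to0$ gives $V_K^*(\rho)\ge\Lambda/2$.

**The quadratic term.** Fix $\zeta\in(0,1)$ and take
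$$\eta=\log(2K/\zeta^2),\qquad J=\lfloor\Lambda/\eta\rfloor,\qquad n_j=\#\{k\ge1:a_k\ge b_j\}.$$
Suppose $J\ge1$. Then $x_J\ge\rho$ and $a\ge1/(4J)$.

For $k\le n_j$, the core has unnormalized harmonic mass at least $b_j/2$, and the other cells have at most $x_j$ in total. Hence
$$S^H(C_{j,k}^c)\le\frac{x_j}{x_j+b_j/2}\le2e^{-\eta}.$$
By Cauchy–Schwarz, every $S$ with inflation at most $K$ satisfies
$$S(C_{j,k}^c)\le\sqrt{K\,S^H(C_{j,k}^c)}\le\zeta. \tag{11}$$

Next, $n_j\ge\log(a/b_j)/\log(1/r)$ and $b_j\le e^{-(j-1)\eta}$. Therefore
$$\sum_jn_j\ge\frac{\frac12J(J-1)\eta-J\log(4J)}{\log(1/r)}=(1-o(1))\frac{\Lambda^2}{2\eta\log(1/r)}. \tag{12}$$
The $o(1)$ tends to zero as $J\to\infty$, uniformly in the other parameters, because $\eta\ge\log2$. Combining (3), (11) and (12), and letting $\varepsilon\to0$,
$$V_K^*(\rho)\ge(1-\zeta)(1-o(1))\frac{\Lambda^2}{4\log(2K/\zeta^2)} .$$
Since $\zeta$ is arbitrary, the sharp asymptotic lower bound follows.

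For the uniform statement, take $\zeta=1/2$. If $J$ exceeds a large absolute constant, the last display is of order $\Lambda^2/\log(2K)$. Otherwise $\Lambda^2/\log(2K)=O(\Lambda)$, and the linear bound suffices. $\square$

## Appendix C. More proofs

### C.1 Proofs of Lemmas 1 and 2

Let $\xi_t=u_t-\mathbb E_P[u_{t+1}\mid\mathcal F_t]$ for $t<n$, and let $\xi_n=u_n$. Then
$$\xi_t\ge0,\qquad\mathbb E_P\xi_t=D_t-D_{t+1},\qquad u_j=\mathbb E_P\Big[\sum_{t\ge j}\xi_t\ \Big|\ \mathcal F_j\Big]. \tag{13}$$

Write $\vartheta_t=2\theta_{P,t}-1$. We have $D_t\vartheta_t-D_{t-1}\vartheta_{t-1}=g_t-\mathbb E_P[\xi_{t-1}z_{t-1}]$, and so
$$D_{t-1}(\vartheta_t-\vartheta_{t-1})=g_t+\mathbb E_P[\xi_{t-1}(\vartheta_t-z_{t-1})].$$
Using $|\vartheta_t-z_{t-1}|\le2$ and $1-y\le\log(1/y)$,
$$|\theta_{P,t}-\theta_{P,t-1}|\le\frac{|g_t|}{2D_{t-1}}+\log\frac{D_{t-1}}{D_t}.$$
Now $1/D_{t-1}=\int_{D_{t-1}}^\infty x^{-2}dx$, and $x\ge D_{t-1}$ exactly when $t>s(x)$. Summing over $t$ and adding the same bound for $Q$ proves Lemma 1.

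For Lemma 2, (13) gives
$$A_s^P=\sum_{j>s}\mathbb E_P[u_j(G_j-G_{j-1})]=\sum_{t\ge s}\mathbb E_P[\xi_t(G_t-G_s)].$$
Insert the inequality $G_t-G_s\le c_t+\int_0^\infty\mathbf 1\{\sigma_\lambda\le t\}\,d\lambda$. Applying (13) on each event $\{\sigma_\lambda=j\}$ shows that $\sum_t\mathbb E_P[\xi_t;\sigma_\lambda\le t]=\mathbb E_P[u_{\sigma_\lambda};\sigma_\lambda\le n]$, as required. $\square$

### C.2 Proof of Proposition 1

Let $T$ be a fair coin, and draw the data from $Q$ if $T=1$ and from $P$ if $T=0$. Then $\pi_t=\mathbb E[T\mid\mathcal F_t]$. Put $d_t=\mathbb E(T-\pi_t)^2=\rho(Z_t)/4$. Conditioning on $\mathcal F_t$ shows that
$$d_t\Delta_t=\mathbb E[L(T-\pi_t)]. \tag{14}$$

The variables $\alpha_t=(T-\pi_t)/d_t$ have mean zero, and $\mathbb E[\alpha_s\alpha_t]=1/d_s$ for $s\le t$. Their increments are therefore orthogonal. For suitable deterministic signs,
$$V=\mathbb E\Big[(L-\tfrac12)\sum_t\pm(\alpha_t-\alpha_{t-1})\Big]\le\tfrac12\sqrt{1/d_n-1/d_0}\le\sqrt{1/\rho-1}.$$

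For equality, suppose $k=\sqrt{1/\rho-1}\le1$, and put $\psi(y)=k/(1+k^2y)$. Take $2N$ equally likely cells, arranged in $N$ pairs. Assign the two cells of pair $i$ the parameters $b=\pm\psi(i/N)$. Each cell consists of two equally likely covariate values. One has $L=1$ and $\Pr(T=1)=(1+b)/2$, and the other has $L=0$ and $\Pr(T=1)=(1-b)/2$.

Reveal the cell, and then split the cells one at a time, pair by pair. A cell contributes $b/(8N)$ to (14) before it is split and zero afterwards. Splitting it lowers the overlap by $b^2/(2N)$. Thus $\Delta=0$ between pairs, and
$$V=\frac1N\sum_{i=1}^N\frac{\psi(i/N)}{\tilde\rho_i},$$
where $\tilde\rho_i$ is the overlap midway through pair $i$.

Since $1-\int_0^y\psi^2=1/(1+k^2y)$, we have $\tilde\rho_i=1/(1+k^2i/N)+O(1/N)$. Hence $V\to k$. As $\psi$ is nonincreasing, the final overlap is at least $1-\int_0^1\psi^2=\rho$. $\square$

### C.3 Proof of Corollary 1

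Let $\delta<1/2$. Each reversal adds at least $2\delta$ to $V$, so Theorem 1 gives the upper bound. For the lower bound, use the second construction of Appendix B.2 with $K=1$ and fixed $\varepsilon,\zeta$ such that $\varepsilon(1-\zeta)\ge2\delta$. By (3) and (11), there are at least $\sum_jn_j-J$ reversals. By (12), this is of order $\Lambda^2$.

Let $1/2<\delta<1$. For $s<t$, (14) gives
$$|d_s\Delta_s-d_t\Delta_t|=\big|\mathbb E[(L-\tfrac12)(\pi_t-\pi_s)]\big|\le\tfrac12\mathbb E|T-\pi_s|=d_s .$$
A reversal between times $s$ and $t$ forces $\delta(d_s+d_t)\le d_s$. It therefore multiplies the overlap by at most $(1-\delta)/\delta<1$, and so there are $O(\Lambda)$ reversals.

Conversely, let $P$ be the single-block training distribution of Appendix B.2, with $\varepsilon=\delta$. Let $Q$ be a disjoint copy of it with the losses $0$ and $1$ exchanged. At step $k$, split off point $k-1$ of each copy as its own cell. The remaining cell has mass $a_k$ under both populations, so the overlap is $a_k$ and $\Delta=(-1)^k\delta$. The overlap stays above $\rho$ for $\Theta(\Lambda)$ steps. $\square$

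### C.4 Proof of Corollary 2

The value $\phi_j$ is the expected increment of $\Delta$ when $X_j$ arrives in a uniformly random order. Each order is a chain, so $\sum_j|\phi_j|\le V^*(\rho)$.

Conversely, given a chain, take as covariates $N^{n-t}$ copies of $Z_t$ for each $t=1,\dots,n$. In any order, only the first copy of $Z_t$ can have a nonzero increment, and its magnitude is at most $2$. As $N\to\infty$, the first copies arrive in the order $Z_1,\dots,Z_n$ with probability tending to one. The sum of the Shapley values of the copies of $Z_t$ therefore tends to $\Delta_t-\Delta_{t-1}$. Hence $\liminf_N\sum_j|\phi_j|\ge V$. $\square$

### C.5 Proof of Proposition 2

Take four disjoint intervals $A_P,A_Q,B_P,B_Q$. Let $P$ spread masses $1/(1+c)$ and $c/(1+c)$ uniformly on $A_P$ and $B_P$. Let $Q$ spread masses $c/(1+c)$ and $1/(1+c)$ uniformly on $A_Q$ and $B_Q$. Set $L=1$ on $A_Q\cup B_P$ and $L=0$ elsewhere.

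Start with the cells $A_P\cup A_Q$ and $B_P\cup B_Q$. Their risk differences are $1$ and $-1$, their likelihood ratios are $c$ and $1/c$, and the overlap is $4c/(1+c)^2\ge c$.

Splitting off a fraction $\zeta$ of the lighter interval of a cell pushes that cell past the threshold. Splitting off the same fraction of its heavier interval brings it back. The pieces split off receive no shared mass, and the two risk differences are unchanged.

First exclude one cell. At each later step, restore the excluded cell and exclude the other. Then $\Delta$ alternates between $1$ and $-1$. Over $m$ steps with $\zeta=1/(2m)$, every interval keeps at least half its mass, so the overlap stays at least $c/2$. $\square$
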